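# Solving a zero-sum game from best responses takes quadratically many queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $\log n$, how many best-response queries are needed to find an $\varepsilon$-Nash equilibrium of an $n\times n$ game whose payoffs are never observed, for every $\varepsilon$ below an inverse polynomial in $n$. Our main result is that every randomized algorithm needs $\Omega(n^2\log(1/\varepsilon)/\log n)$ queries, even when the game is zero-sum. The proof covers every oracle whose answers split the space of games into convex sets. With any such oracle, finding an equilibrium costs as many bits as reading the whole payoff matrix, up to a constant factor. We complement this with a deterministic algorithm that uses $O(n^2\log(n/\varepsilon))$ best responses in every bimatrix game.

## 1 Introduction

Many methods for learning in games are built around a best-response oracle. The learner proposes a mixed strategy, and an opponent, an expert or a solver returns the action that exploits it most. Fictitious play (Brown, 1951) uses nothing else. The same oracle drives the double oracle method and population-based training (McMahan et al., 2003; Lanctot et al., 2017). It also appears in multi-agent imitation learning, where rewards are hidden from the learner (Freihaut et al., 2025).

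The number of queries that this oracle requires is poorly understood. In zero-sum games, fictitious play can be exponentially slow under adversarial tie-breaking (Daskalakis and Pan, 2014), while following the perturbed leader needs $O(n/\varepsilon^2)$ queries (Kalai and Vempala, 2005). Closest to our work, Goldberg and Marmolejo-Cossío (2021) studied the best-response query complexity of bimatrix games. Their bounds are polynomial in $\log(1/\varepsilon)$ and in the size of the game, provided that one player has a constant number of actions.

Two questions remain when both players have many actions. An approximate equilibrium can be written with $O(n\log(n/\varepsilon))$ bits, and in a zero-sum game it solves a convex problem in $2n$ variables. Both facts suggest that a nearly linear number of queries might be enough.

> **Open Question 1.** *Can zero-sum games be solved with $n^{2-\Omega(1)}\,\mathrm{polylog}(1/\varepsilon)$ best-response queries?*

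To our knowledge, no lower bound superlinear in $n$ was known for this problem. The second question concerns upper bounds.

> **Open Question 2.** *Can every $n\times n$ game be solved with $\mathrm{poly}(n,\log(1/\varepsilon))$ best-response queries?*

We resolve both questions.

1. We prove that zero-sum games require $\Omega(n^2\log(1/\varepsilon)/\log n)$ best responses once $\varepsilon$ is polynomially small. The answer to **Open Question 1** is therefore no.
2. We obtain this from a bound of $\Omega(n^2\log(1/\varepsilon))$ bits for all *convex queries*, which is optimal up to a constant. It also applies to methods that combine best responses with finite-precision payoff evaluations.
3. We answer **Open Question 2** positively with an algorithm, BR-CUT, that uses $O(n^2\log(n/\varepsilon))$ queries in general-sum games. At high accuracy, zero-sum structure thus saves at most a factor $O(\log n)$.

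The lower bound is the main contribution. The upper bound is a short combination of known cutting-plane tools. Table 1 compares the results.

**Table 1.** Best-response queries needed for an $\varepsilon$-equilibrium of an $n\times n$ game. Here $c_0$ is an absolute constant.

| Result | Games | Queries |
|---|---|---|
| Perturbed leader (Kalai and Vempala, 2005) | zero-sum | $O(n/\varepsilon^2)$ |
| Lower bound implied by Göös and Rubinstein (2018) | general-sum | $n^{2-o(1)}$ |
| **Lower bound (this work)**, $\varepsilon\le n^{-c_0}$ | zero-sum | $\Omega(n^2\log(1/\varepsilon)/\log n)$ |
| **BR-CUT (this work)** | general-sum | $O(n^2\log(n/\varepsilon))$ |

## 2 Preliminaries

**Games.** A game is a pair of matrices $U,V\in[-1,1]^{n\times n}$, the payoffs of the row player and the column player. It is zero-sum if $V=-U$. The *Nash gap* of mixed strategies $x,y\in\Delta_n$ is
$$
\mathrm{Gap}(x,y)=\Big(\max_i (Uy)_i-x^\top Uy\Big)+\Big(\max_j (x^\top V)_j-x^\top Vy\Big).
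$$
It is nonnegative, and in a zero-sum game it equals $\max_i(Uy)_i-\min_j(x^\top U)_j$. The pair $(x,y)$ is an *$\varepsilon$-equilibrium* if its gap is at most $\varepsilon$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the associated inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The singular values of a $k\times k$ matrix are $\sigma_1\ge\dots\ge\sigma_k=\sigma_{\min}$.

## 3 Setting and Main Results

The learner knows $n$ and $\varepsilon$ but not the payoffs. It asks queries adaptively and then outputs a pair of strategies. We do not restrict its computation. We consider two kinds of access.

- A **best-response query** submits $y\in\Delta_n$ and receives some $\mathrm{br}_1(y)\in\arg\max_i(Uy)_i$, or submits $x\in\Delta_n$ and receives some $\mathrm{br}_2(x)\in\arg\max_j(x^\top V)_j$. No payoff is revealed.
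- A **convex query** to a zero-sum game submits a partition of $[-1,1]^{n\times n}$ into $q$ convex sets and learns which of them contains $U$. Its *cost* is $\log_2 q$ bits. An algorithm has cost at most $B$ if the costs of its queries sum to at most $B$ on every run.

When ties are broken toward the smallest index, the matrices that produce a given best response are described by strict and weak linear inequalities. A best-response query is then a convex query of cost $\log_2 n$. Our lower bound holds for this fixed rule, and our upper bound holds for arbitrary tie-breaking.

### 3.1 Main result on lower bounds

**Theorem 3.1.** *There are absolute constants $c,c_0,n_0>0$ with the following property. Let $n\ge n_0$ and $0<\varepsilon\le n^{-c_0}$. Suppose that a randomized algorithm makes convex queries and, in every $n\times n$ zero-sum game, outputs an $\varepsilon$-equilibrium with probability at least $2/3$. Then its cost is at least $c\,n^2\log_2(1/\varepsilon)$.*

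Locating every entry of $U$ by bisection costs $O(n^2\log(1/\varepsilon))$ bits, so the theorem is tight. Rounding $x^\top Uy$ to $b$ bits is a convex query of cost $b$, which gives the following consequence.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that the algorithm makes at most $Q$ best-response queries and at most $Q'$ evaluations of mixed strategy profiles, each rounded to $b$ bits. Then*
$$
Q\log_2 n+Q'b\ \ge\ c\,n^2\log_2(1/\varepsilon).
$$

Some restriction on $\varepsilon$ is necessary, because the bound $O(n/\varepsilon^2)$ is subquadratic when $\varepsilon\gg n^{-1/2}$.

### 3.2 Main result on upper bounds

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$, every $n\times n$ game and every tie-breaking rule, BR-CUT returns an $\varepsilon$-equilibrium after $O(n^2\log(2n/\varepsilon))$ best-response queries.*

For $\varepsilon\le n^{-c_0}$, this matches Corollary 3.2 up to a factor $O(\log n)$.

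## 4 Lower bound

We describe the idea here and give the full proof in Appendix B.

A deterministic algorithm of cost $B$ splits the space of games into at most $2^B$ convex sets, with one output on each. The usual argument would show that any convex set with a common solution is small. This cannot give a quadratic bound. The games solved by a fixed pair $(x,y)$ form a convex set, and $\exp(O(n\log(n/\varepsilon)))$ such sets cover all games. The proof must use the fact that the sets produced by an algorithm are *disjoint*.

Our games encode the linear system
$$
Pv-z=0,\qquad Dv-Rz=\delta e_1 \tag{1}
$$
in unknowns $v,z\in\mathbb R^k$, where $k\approx n/4$. The payoff matrix is affine in the $k\times k$ matrices $(R,P,D)$. We draw $R$ and $P$ uniformly and set
$$
D=RP+\delta C,
$$
where $C$ is Gaussian and $\delta$ is tiny. Eliminating $z$ turns (1) into $Cv=e_1$. The instance therefore lies very close to the saddle-shaped surface $D=RP$, and its solution is governed by the displacement from that surface. The proof has three steps.

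First, a convex set that contains much of a saddle also contains chords that leave it. We show that the points where such a set has a nearly tangent supporting hyperplane of high rank have probability $\delta^{\Omega(k^2)}$. If there are few sets, most instances have no such hyperplane.

Second, at these instances we can approximately redraw a large block of $C$ without leaving the set. Redrawing the block makes $\sigma_{\min}(C)\le s$ with probability $\Omega(s)$.

Third, disjointness lets us add these probabilities over the sets. With probability $\Omega(s)$, the matrix $C$ is then within $O(s)$ of singular while $Cv=e_1$ still has a short approximate solution. For a Gaussian matrix this requires two coincidences and has probability at most $s^2\,\mathrm{poly}(k)$. A polynomially small $s$ gives a contradiction.

## 5 The BR-CUT algorithm

A best response does not reveal a gradient, so it gives no usable cut in strategy space. It does give a linear inequality on the payoffs. BR-CUT therefore keeps a convex set of candidate games and queries an equilibrium of its centroid. We view a game as a point of $[-1,1]^d$ with $d=2n^2$.

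**Algorithm 1: BR-CUT**

1. Set $\eta=\varepsilon/(d+1)$, $m=\lceil 3d\ln(5/\eta)\rceil$ and $K_1=[-1,1]^d$.
2. **Cutting phase.** For $t=1,\dots,m$:
   - Let $(U_t,V_t)$ be the centroid of $K_t$, and let $(x_t,y_t)$ be a Nash equilibrium of that game.
   - Query $i_t=\mathrm{br}_1(y_t)$ and $j_t=\mathrm{br}_2(x_t)$.
   - Set $g_t=\big((e_{i_t}-x_t)y_t^\top,\ x_t(e_{j_t}-y_t)^\top\big)\in\mathbb R^d$. If $g_t=0$, return $(x_t,y_t)$.
   - Set $K_{t+1}=\{W\in K_t:\langle W-(U_t,V_t),g_t\rangle\ge0\}$.
3. **Selection phase.** Find $\beta\in\Delta_m$ that minimizes $\|\sum_t\beta_tg_t\|_1$ and has at most $d+1$ nonzero entries.
4. Return $(x_t,y_t)$ for an index $t$ with the largest $\beta_t$.

A sparse minimizer exists by Carathéodory's theorem. The selection phase is needed because the learner never sees the gap of any iterate.

## 6 Analysis

We prove Theorem 3.3. The definitions of a best response and of a Nash equilibrium give
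$$
\langle (U,V),g_t\rangle=\mathrm{Gap}(x_t,y_t),\qquad \langle (U_t,V_t),g_t\rangle\le0,\qquad \|g_t\|_1\le4. \tag{2}
$$
An early return therefore has gap zero. Assume from now on that every $g_t$ is nonzero.

### 6.1 Phase 1: Cutting

**Lemma 6.1.** *Every $W\in[-1,1]^d$ satisfies $\min_{t\le m}\langle W,g_t\rangle\le\eta$.*

*Proof.* Suppose that $\langle W,g_t\rangle>\eta$ for all $t$, and let $\alpha=\eta/5$. For every $W'\in K_1$ and every $t$, (2) gives
$$
\langle(1-\alpha)W+\alpha W',g_t\rangle\ \ge\ (1-\alpha)\eta-4\alpha\ \ge\ 0\ \ge\ \langle (U_t,V_t),g_t\rangle .
$$
Hence $K_{m+1}$ contains a copy of $K_1$ scaled by $\alpha$. Grünbaum's inequality (Lemma D.1) yields $\alpha^d\le(1-1/e)^m\le e^{-m/e}$. This contradicts the choice of $m$. ∎

### 6.2 Phase 2: Selection

By the minimax theorem and Lemma 6.1,
$$
\min_{\beta\in\Delta_m}\Big\|\sum_t\beta_tg_t\Big\|_1=\max_{W\in[-1,1]^d}\ \min_{t}\ \langle W,g_t\rangle\le\eta .
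$$
Pairing the selected combination with the true game gives $\sum_t\beta_t\,\mathrm{Gap}(x_t,y_t)\le\eta$. Every gap is nonnegative, and the largest weight is at least $1/(d+1)$. The returned pair thus has gap at most $(d+1)\eta=\varepsilon$. The algorithm makes at most $2m$ queries, which proves Theorem 3.3. ∎

Appendix C extends the guarantee to well-supported equilibria and to more players.

## 7 Conclusion and future directions

At polynomially small accuracy, the best-response query complexity of $n\times n$ games is $n^2\log(1/\varepsilon)$ up to a factor $O(\log n)$, for zero-sum and general-sum games alike. This settles **Open Question 1** and **Open Question 2**.

We have not removed the factor $\log n$. The lower bound allows each answer to carry $\log_2 n$ bits, whereas BR-CUT is only guaranteed to extract a constant number.

We also do not determine the complexity of zero-sum games at moderate accuracy. Our proof gives $c_0=1400$, which we did not optimize, and no value below $1/2$ is possible. It would be interesting to locate the accuracy at which quadratically many queries become necessary.

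Finally, in Markov games with unknown transitions, a best-response query need not be convex in the parameters of the game. The cutting argument of Section 6 does not apply there directly.

## Appendix A. Related Work

**Oracle lower bounds.** Hazan and Koren (2016) show that zero-sum games take time $\widetilde\Theta(\sqrt n)$ at constant accuracy when both best responses and payoff entries are available. Lower bounds for exact matrix-vector queries (Hadiji et al., 2023; Kornowski and Shamir, 2025; Tsuchiya, 2026) also apply to best responses. They cannot exceed $n$, because $n$ products reveal the matrix.

The communication bound of Göös and Rubinstein (2018) transfers to best-response queries in general-sum games, already at constant accuracy. It has no zero-sum counterpart, since each player of a zero-sum game knows both payoff matrices.

Quadratic bounds are known for other problems with few-bit answers. Rademacher and Vempala (2008) treat volume and determinant estimation, using partitions whose parts are products over the rows of a matrix. Basu et al. (2025) treat convex optimization with bit and inner-product access to separating hyperplanes. Our learner queries both rows and columns, so its information sets are convex but need not be products.

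**Ideas used in the lower bound.** Chazelle (1984) used a thin region around the surface $z=xy$ to force large convex decompositions in three dimensions. Our surface $D=RP$ is a matrix analogue. Lemma B.3 adapts the argument that a monotone set is a Lipschitz graph (Minty, 1962). Lemma B.5 is a quantitative form of the argument of Flanders (1962) on spaces of low-rank matrices. Redrawing the unexplored block of a Gaussian matrix to produce a small singular value follows Braverman et al. (2020).

**Learning without payoffs.** Feldman et al. (2010) and Ablin and Cohen (2025) play equilibria of surrogate games in order to break even in symmetric games, with error decaying polynomially in the number of rounds. Cuts in payoff space obtained from observed optimal actions appear in Gollapudi et al. (2021) and Blum and Dutz (2024). BR-CUT combines these two ideas with an accuracy certificate in the sense of Nemirovski et al. (2010).

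## Appendix B. Proof of the lower bound

We first reduce Theorem 3.1 to a statement about disjoint convex sets. We then derive that statement from two lemmas and prove the lemmas last.

Throughout, $k$ is a multiple of $4$ that exceeds a sufficiently large absolute constant, and $1/\xi$ is an integer with $1/\xi\ge k^{220}$. We set
$$
\delta=\xi^5,\qquad s=k^{-6},\qquad \lambda=k^{-10}.
$$

### B.1 Reduction to disjoint convex sets

Let $\Omega$ be the set of pairs $(R,P)$ of $k\times k$ matrices with entries in $[0,1/k]$. Such matrices, and differences of two of them, have norm at most $1$. For $\theta=(R,P,D)$ define
$$
C(\theta)=(D-RP)/\delta,\qquad \Theta=\Omega\times\{D\in\mathbb R^{k\times k}:\|D\|\le2\}.
$$
Let $\mu$ be the law of $\theta$ when $(R,P)$ is uniform on $\Omega$ and $C(\theta)$ is an independent standard Gaussian matrix. On $\Omega\times\mathbb R^{k\times k}$ it has Lebesgue density $\kappa\,\gamma(C(\theta))$, where $\gamma$ is the standard Gaussian density and $\kappa$ is a constant. Convex sets are Lebesgue measurable, so they are measurable for the completion of $\mu$.

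**Definition B.1 (Cell).** A *cell* is a convex set $K\subseteq\Theta$ for which there is a vector $v\in\mathbb R^k$ with $\|v\|\le k^3$ and $\|C(\theta)v-e_1\|\le s$ for all $\theta\in K$.

**Proposition B.2.** *If a finite family of pairwise disjoint cells has total $\mu$-measure at least $1/2$, then it has more than $\xi^{-k^2/16}$ members.*

*Proof of Theorem 3.1.* Take $c_0=1400$. Let $k$ be the largest multiple of $4$ with $4k\le n$, and let $1/\xi=\lfloor\varepsilon^{-1/6}\rfloor$. For large $n$ we have $k\ge n/5$, $\varepsilon\le\xi^6$ and $1/\xi\ge\max\{k^{220},\varepsilon^{-1/7}\}$.

*The games.* For $\theta\in\Theta$ put
$$
G(\theta)=\begin{pmatrix}P&-I\\ D&-R\end{pmatrix},\qquad f=\begin{pmatrix}0\\ \delta e_1\end{pmatrix}.
$$
Index rows and columns by $\{1,\dots,2k\}\times\{\pm1\}$, and define
$$
U(\theta)_{(i,\tau),(j,\tau')}=\frac{\tau}{3}\Big(\tau'\,G(\theta)_{ij}-\frac{f_i}{k^3}\Big)\in[-1,1].
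$$
Add copies of one row and one column to reach size $n\times n$. We identify each copy with its original. The map $\theta\mapsto U(\theta)$ is affine.

A column strategy $y$ defines a vector $u\in\mathbb R^{2k}$ by $u_j=k^3(y_{(j,+1)}-y_{(j,-1)})$. The vectors obtained this way are exactly those with $\|u\|_1\le k^3$, and
$$
\max_{(i,\tau)}\,(U(\theta)y)_{(i,\tau)}=\frac{\|G(\theta)u-f\|_\infty}{3k^3}. \tag{3}
$$

Call $\theta$ *typical* if $\|C(\theta)\|\le2k$ and $\sigma_{\min}(C(\theta))\ge k^{-2}$. By Lemma D.3, this has probability at least $3/4$. A typical $\theta$ lies in $\Theta$, since $\|D\|\le1+2k\delta\le2$.

For typical $\theta$, let $v=C(\theta)^{-1}e_1$. Then $u=(v,Pv)$ solves $G(\theta)u=f$ and satisfies $\|u\|_1\le2k^{5/2}\le k^3$. The game therefore has value zero. By (3), the column strategy of any $\varepsilon$-equilibrium satisfies
$$
\|G(\theta)u-f\|_\infty\le3k^3\varepsilon. \tag{4}
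$$

*The cells.* Consider an algorithm of cost at most $B$. By averaging, we can fix its random seed so that, with $\mu$-probability at least $\frac23\cdot\frac34=\frac12$, the instance is typical and the output is correct.

The resulting decision tree has at most $2^B$ reachable leaves. Indeed, answering every query uniformly at random reaches each of them with probability at least $2^{-B}$.

For each leaf, let $u=(v,z)$ be the vector defined by its output. Let $K$ be the set of $\theta\in\Theta$ that reach this leaf and satisfy (4). These sets are convex and pairwise disjoint, and their total measure is at least $1/2$. For $\theta\in K$,
$$
\delta\,(C(\theta)v-e_1)=(Dv-Rz-\delta e_1)-R(Pv-z).
$$
Thus (4) gives $\|C(\theta)v-e_1\|\le6k^{7/2}\varepsilon/\delta\le6k^{7/2}\xi\le s$. Also $\|v\|\le\|u\|_1\le k^3$, so each $K$ is a cell. Proposition B.2 now yields
$$
B\ \ge\ \frac{k^2}{16}\log_2\frac1\xi\ \ge\ \frac{n^2}{2800}\log_2\frac1\varepsilon. \qquad ∎
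$$

### B.2 Proof of Proposition B.2

Divide $\Omega$, up to a null set, into open cubes of side $\xi^3/k$. We call them *boxes*. Within one box, $R$ and $P$ each vary by at most $\xi^3$ in norm. We say that $\theta=(R,P,D)$

- lies *over* a box $a$ if $(R,P)\in a$;
- is *regular* if $\|C(\theta)\|\le2k$;
- is *inner* if every entry of $(R,P)$ is more than $\xi^4/k$ away from every multiple of $\xi^3/k$.

Under $\mu$, a point fails to be regular with probability at most $e^{-k^2/2}$. It fails to be inner with probability at most $4k^2\xi$.

Let $(R_a,P_a)$ be the center of the box $a$. The displacement from the tangent space of the surface at this center is
$$
N_a(\theta):=D-R_aP-RP_a+R_aP_a=\delta\,C(\theta)+(R-R_a)(P-P_a). \tag{5}
$$
The map $N_a$ is affine in $\theta$. Moreover,
$$
\|N_a(\theta)/\delta-C(\theta)\|\le\xi^6/\delta=\xi\qquad\text{whenever $\theta$ lies over $a$.} \tag{6}
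$$

A pair $(K,a)$ of a cell and a box is *active* if $K$ has a regular point over $a$. For an active pair, define
$$
\mathcal T(K,a)=\{T\in\mathbb R^{k\times k}:\ \|T\|\le1,\ \ \langle T,N_a(\theta)\rangle\le4k\xi\ \text{ for all }\theta\in K\}.
$$
This set is compact and convex, and it contains $0$. An active pair is *exposed* if some $T\in\mathcal T(K,a)$ has $\sigma_{k/4}(T)\ge\lambda$. Otherwise it is *free*.

**Lemma B.3 (Exposed boxes are rare).** *For every cell $K$, the boxes $a$ for which $(K,a)$ is exposed cover at most a fraction $\frac18\,\xi^{k^2/16}$ of $\Omega$.*

**Lemma B.4 (Free pairs contain nearly singular instances).** *Let $(K,a)$ be free. Let $A$ be the set of regular inner points of $K$ over $a$. Let $A'$ be the set of points $\theta\in K$ over $a$ with $\sigma_{\min}(C(\theta))\le2s$. Then $\mu(A')\ge\frac{s}{16}\mu(A)$.*

*Proof of Proposition B.2.* Suppose that the family has at most $\xi^{-k^2/16}$ members. By Lemma B.3, the boxes that are exposed for some member cover at most $1/8$ of $\Omega$. The sets $A$ of the free pairs therefore have total measure at least
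$$
\tfrac12-\tfrac18-e^{-k^2/2}-4k^2\xi\ \ge\ \tfrac14 .
$$
Let $\mathcal E$ be the event that $\theta$ lies in a member of the family and $\sigma_{\min}(C(\theta))\le2s$. The cells are disjoint and so are the boxes. Hence the sets $A'$ are disjoint subsets of $\mathcal E$, and Lemma B.4 gives
$$
\mu(\mathcal E)\ge s/64 .
$$

For the opposite bound, take $\theta\in\mathcal E$ and write $C=C(\theta)$. Let $v$ be the vector of its cell, and let $w$ be a unit left singular vector of $C$ for $\sigma_{\min}(C)$. Then
$$
|w_1|\le|w^\top Cv|+\|Cv-e_1\|\le2sk^3+s\le3k^3s .
$$
By Lemma D.3,
$$
\mu(\mathcal E)\le(k^{3/2}\cdot2s)(k^{1/2}\cdot3k^3s)=6k^5s^2=6s/k .
$$
The two bounds are incompatible for $k>384$. ∎

### B.3 Proof of Lemma B.3

For each exposed box $a$, choose a witness $T_a\in\mathcal T(K,a)$ with $\sigma_{k/4}(T_a)\ge\lambda$. By the usual volume comparison, the set $\{T:\|T\|\le1,\ \sigma_{k/4}(T)\ge\lambda\}$ contains a $\lambda/2$-net of size at most $(5/\lambda)^{k^2}$. Assign each exposed box to a net point within $\lambda/2$ of its witness. Fix a net point $T$, and let $E\subseteq\Omega$ be the union of the boxes assigned to it.

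Take two points of $E$, say $(R,P)\in a$ and $(R',P')\in a'$. The pair $(K,a')$ is active, so $K$ has a regular point $\theta''=(R'',P'',D'')$ over $a'$. The matrices $R''-R_a$ and $R'-R$ differ by at most $2\xi^3$ in norm, and the same holds for $P''-P_a$ and $P'-P$. By (5),
$$
\|N_a(\theta'')-(R'-R)(P'-P)\|\le2k\xi^5+4\xi^3\le k\xi .
$$
Since $T_a\in\mathcal T(K,a)$, it follows that
$$
\langle T_a,(R'-R)(P'-P)\rangle\le5k\xi. \tag{7}
$$

Let $X,Y\in\mathbb R^{k\times k/4}$ contain the leading left and right singular vectors of $T$. Consider the subspace
$$
\mathcal W=\{(XF,\ F^\top Y^\top):F\in\mathbb R^{k/4\times k}\},
$$
which has dimension $k^2/4$. Suppose that $(R'-R,P'-P)=(XF,F^\top Y^\top)\in\mathcal W$. The matrix $X^\top TY$ is diagonal with diagonal entries at least $\lambda$, so
$$
\langle T,XFF^\top Y^\top\rangle\ge\lambda\|F\|^2,\qquad \|XFF^\top Y^\top\|\le\|F\|^2 .
$$
Together with $\|T-T_a\|\le\lambda/2$ and (7), this gives $\frac\lambda2\|F\|^2\le5k\xi$. The squared distance between the two points is therefore $2\|F\|^2\le20k^{11}\xi$.

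Every slice of $E$ parallel to $\mathcal W$ thus has diameter at most $(20k^{11}\xi)^{1/2}$, and so has volume at most $(20k^{11}\xi)^{k^2/8}$. The projection of $\Omega$ onto $\mathcal W^\perp$ has diameter at most $\sqrt2$ and dimension at most $2k^2$, so its volume is at most $2^{k^2}$. The volume of $\Omega$ is $k^{-2k^2}$. By Fubini's theorem and a union bound over the net, the exposed fraction is at most
$$
(5k^{10}\cdot2k^2)^{k^2}\,(20k^{11}\xi)^{k^2/8}\ \le\ (k^{108}\xi)^{k^2/8}\ \le\ k^{-k^2/4}\,\xi^{k^2/16}\ \le\ \tfrac18\,\xi^{k^2/16}.
$$
The second inequality uses $\xi^{1/2}\le k^{-110}$. ∎

### B.4 Proof of Lemma B.4

We need two facts about matrices. The first says that a convex set of nearly low-rank matrices nearly vanishes on a common large block.

**Lemma B.5.** *Let $\mathcal T$ be a nonempty compact convex set of $k\times k$ matrices with $\sigma_{k/4}(T)<\lambda$ for all $T\in\mathcal T$. There are subspaces $\mathcal X,\mathcal Y\subseteq\mathbb R^k$ of equal dimension less than $k/2$ such that*
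$$
|\phi^\top T\psi|\le2k^2\lambda
$$
*for all $T\in\mathcal T$ and all unit vectors $\phi\perp\mathcal X$ and $\psi\perp\mathcal Y$.*

*Proof.* Let $\mathcal D=\mathrm{conv}(\mathcal T\cup-\mathcal T)$, and let $S\in\mathcal D$ maximize
$$
\nu(S)=\prod_{i=1}^k\max\{1,\sigma_i(S)/\lambda\}.
$$
Write $S=\alpha T_1-(1-\alpha)T_2$ with $T_1,T_2\in\mathcal T$ and $\alpha\in[0,1]$. Weyl's inequality (Lemma D.2) gives $\sigma_{k/2-1}(S)<\lambda$. The number $j$ of singular values of $S$ above $\lambda$ is therefore less than $k/2$.

Let $X,Y\in\mathbb R^{k\times j}$ contain the corresponding left and right singular vectors, and let $\mathcal X,\mathcal Y$ be their spans. Put $\pi=\sigma_1(S)\cdots\sigma_j(S)=\lambda^j\nu(S)$. Empty products and determinants equal $1$.

Fix $T,\phi,\psi$ as in the statement, and define
$$
p_0(t)=\det\big(X^\top(S+tT)Y\big),\qquad p_1(t)=\det\big([X\ \phi]^\top(S+tT)[Y\ \psi]\big).
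$$
Both polynomials have degree at most $k/2$.

For any matrix $S'$, the determinant of an $i\times i$ compression by orthonormal frames has absolute value at most $\sigma_1(S')\cdots\sigma_i(S')\le\lambda^i\nu(S')$. We apply this to $S'=(S+tT)/(1+|t|)\in\mathcal D$. Since $S$ maximizes $\nu$ and $(1+1/k)^{k/2}<2$, we obtain
$$
|p_0(t)|\le2\pi,\qquad |p_1(t)|\le2\lambda\pi\qquad\text{for }|t|\le1/k .
$$
Bernstein's inequality (Lemma D.2) gives $|p_0'(0)|\le k^2\pi$ and $|p_1'(0)|\le k^2\lambda\pi$.

At $t=0$ the matrix in $p_1$ is diagonal. Its last entry is $\beta=\phi^\top S\psi$, and $|\beta|\le\sigma_{j+1}(S)\le\lambda$. Differentiating the determinant gives
$$
p_1'(0)=\pi\,\phi^\top T\psi+\beta\,p_0'(0).
$$
Hence $|\phi^\top T\psi|\le2k^2\lambda$. ∎

For subspaces $\mathcal X,\mathcal Y$ with orthogonal projectors $\Pi_{\mathcal X},\Pi_{\mathcal Y}$, define
$$
\Pi Z=(I-\Pi_{\mathcal X})\,Z\,(I-\Pi_{\mathcal Y}).
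$$
This is the orthogonal projection onto the *block* $\mathcal B=\{Z:\Pi Z=Z\}$. The second fact says that redrawing a large block can make any matrix nearly singular.

**Lemma B.6.** *Let $\mathcal X,\mathcal Y$ have dimension less than $k/2$. Let $C$ be any fixed $k\times k$ matrix, and let $\Gamma$ be standard Gaussian in $\mathcal B$. Then*
$$
\Pr\big[\sigma_{\min}(C-\Pi C+\Gamma)\le s\big]\ge s/2 .
$$

*Proof.* Put $C'=C-\Pi C+\Gamma$. Since $\dim(\mathcal X+C\mathcal Y)<k$, there is a unit vector $w$ orthogonal to both $\mathcal X$ and $C\mathcal Y$. It satisfies $w^\top(C-\Pi C)=w^\top C\,\Pi_{\mathcal Y}=0$. Hence $w^\top C'=w^\top\Gamma$. This row is standard Gaussian in $\mathcal Y^\perp$ and is independent of $(I-ww^\top)C'$.

Condition on $(I-ww^\top)C'$. It has rank less than $k$, so its kernel contains a unit vector $\psi$. Then $\|C'\psi\|=|w^\top\Gamma\psi|$, and $w^\top\Gamma\psi$ is a centered Gaussian of variance at most $1$. Its absolute value is at most $s$ with probability at least $s/2$. ∎

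*Proof of Lemma B.4.* Since $(K,a)$ is free, Lemma B.5 applies to $\mathcal T(K,a)$. Let $\mathcal X,\mathcal Y$ be the resulting subspaces, with block $\mathcal B$ and projection $\Pi$. Put
$$
\mathcal B_0=\{Z\in\mathcal B:\|Z\|\le4k\},\qquad \mathcal N=\{N_a(\theta)/\xi:\theta\in K\}.
$$
The set $\mathcal N$ is convex. The pair is active, so by (5) the set $\mathcal N$ contains a matrix of norm at most $3k\xi^4$.

*Step 1: every $Z\in\mathcal B_0$ is at distance less than $s/4$ from $\mathcal N$.* Suppose not. Separation gives a matrix $T$ with $\|T\|=1$ and
$$
\langle T,N\rangle\le\langle T,Z\rangle-s/4\qquad\text{for all }N\in\mathcal N. \tag{8}
$$
The right side is at most $4k$, so $T\in\mathcal T(K,a)$. By Lemma B.5, $\Pi T$ has operator norm at most $2k^2\lambda$. Therefore
$$
\langle T,Z\rangle\le\|\Pi T\|\,\|Z\|\le\sqrt k\cdot2k^2\lambda\cdot4k=8k^{-13/2}.
$$
Applying (8) to the small element of $\mathcal N$ yields $k^{-6}/4\le8k^{-13/2}+3k\xi^4$. This is false for large $k$.

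Now partition $\mathcal B_0$ into finitely many Borel sets of diameter at most $s/4$, and make one choice for each. We obtain a measurable map $Z\mapsto\theta_Z\in K$ with
$$
\|N_a(\theta_Z)/\xi-Z\|\le s/2\qquad\text{for all }Z\in\mathcal B_0. \tag{9}
$$

*Step 2: a short move inside $K$ adds approximately $Z$ to $C$.* For $\theta\in A$ and $Z\in\mathcal B_0$, put
$$
\tilde\theta=(1-\xi^4)\,\theta+\xi^4\,\theta_Z .
$$
By convexity, $\tilde\theta\in K$. Each entry of $(R,P)$ moves by at most $\xi^4/k$ and $\theta$ is inner, so $\tilde\theta$ still lies over $a$. Since $N_a$ is affine and $\xi^4/\delta=1/\xi$,
$$
N_a(\tilde\theta)/\delta=(1-\xi^4)\,N_a(\theta)/\delta+N_a(\theta_Z)/\xi .
$$
Write $C=C(\theta)$ and $\tilde C=C(\tilde\theta)$. Using (9), and using (6) at both $\theta$ and $\tilde\theta$, we get
$$
\|\tilde C-C-Z\|\le2\xi+2k\xi^4+s/2\le s. \tag{10}
$$
In particular, $\sigma_{\min}(C+Z)\le s$ implies $\tilde\theta\in A'$.

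*Step 3: change of measure.* Let $\gamma_{\mathcal B}$ be the standard Gaussian density on $\mathcal B$, and define
$$
J=\kappa\int_A\int_{\mathcal B_0}\mathbf 1\{\sigma_{\min}(C+Z)\le s\}\ \gamma(C)\,\gamma_{\mathcal B}(\Pi C+Z)\ dZ\,d\theta .
$$
We bound $J$ from both sides.

For the lower bound, fix $\theta\in A$ and substitute $\Gamma=\Pi C+Z$. If $\|\Gamma\|\le2k$, then $Z\in\mathcal B_0$ because $\theta$ is regular. Lemmas B.6 and D.3 give
$$
J\ \ge\ \big(s/2-e^{-k^2/2}\big)\,\mu(A)\ \ge\ \frac s4\,\mu(A). \tag{11}
$$

For the upper bound, note that $\gamma$ factors over $\mathcal B$ and $\mathcal B^\perp$. Hence
$$
\gamma(C)\,\gamma_{\mathcal B}(\Pi C+Z)=\gamma(C+Z)\,\gamma_{\mathcal B}(\Pi C).
$$
By (10), $\tilde C$ is within $s$ of $C+Z$, and $\Pi\tilde C-Z$ is within $s$ of $\Pi C$. Since $\|C+Z\|\le6k$ and $\|\Pi C\|\le2k$,
$$
\gamma(C+Z)\,\gamma_{\mathcal B}(\Pi C)\ \le\ e^{8ks+s^2}\,\gamma(\tilde C)\,\gamma_{\mathcal B}(\Pi\tilde C-Z)\ \le\ 2\,\gamma(\tilde C)\,\gamma_{\mathcal B}(\Pi\tilde C-Z).
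$$
For fixed $Z$, the map $\theta\mapsto\tilde\theta$ is injective and affine, with Jacobian $(1-\xi^4)^{3k^2}\ge1/2$. We exchange the two integrals, change variables, and use Step 2 to obtain
$$
J\ \le\ 4\kappa\int_{\mathcal B}\int_{A'}\gamma(\tilde C)\,\gamma_{\mathcal B}(\Pi\tilde C-Z)\ d\tilde\theta\,dZ\ =\ 4\,\mu(A'). \tag{12}
$$
Combining (11) and (12) gives $\mu(A')\ge\frac{s}{16}\mu(A)$. ∎

## Appendix C. Extensions of BR-CUT

**Well-supported equilibria.** Goldberg and Marmolejo-Cossío (2021) require every action in the support to be within $\varepsilon$ of a best response. This also takes $O(n^2\log(2n/\varepsilon))$ queries.

Run BR-CUT with accuracy $\varepsilon^2/(16n)$. Delete all actions of probability less than $p=\varepsilon/(8n)$ and renormalize. Before the deletion, every retained action was within $\varepsilon^2/(16np)=\varepsilon/2$ of a best response. Each strategy moves by at most $2np$ in $\ell_1$, so each payoff difference changes by at most $4np=\varepsilon/2$.

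**More players.** For $\ell$ players with $n$ actions each, set $d=\ell n^\ell$ and query one best response per player in each round. Let the $i$-th component of $g_t$ be the distribution of joint actions after player $i$ switches to its best response, minus the distribution before the switch. Define the gap as the sum of the players' gains from best responding.

Then (2) holds with $\|g_t\|_1\le2\ell$. The proof in Section 6 applies with $2\ell+1$ in place of $5$. It gives an $\varepsilon$-equilibrium after $O(\ell d\log(d/\varepsilon))$ queries.

## Appendix D. Useful results

**Lemma D.1 (Grünbaum, 1960).** *A halfspace whose boundary passes through the centroid of a convex body contains between a fraction $1/e$ and a fraction $1-1/e$ of its volume.*

**Lemma D.2 (Classical inequalities).**

1. *(Weyl.) For $k\times k$ matrices and $2i-1\le k$, we have $\sigma_{2i-1}(T_1+T_2)\le\sigma_i(T_1)+\sigma_i(T_2)$.*
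2. *(Bernstein.) If a real polynomial $p$ of degree at most $r$ satisfies $|p|\le M$ on $[-h,h]$, then $|p'(0)|\le rM/h$.*

**Lemma D.3 (Gaussian estimates).** *Let $k\ge3$.*

1. *A standard Gaussian vector in dimension at most $k^2$ has norm above $2k$ with probability at most $e^{-k^2/2}$.*
2. *Let $C$ be a standard Gaussian $k\times k$ matrix, and let $w$ be a unit left singular vector for $\sigma_{\min}(C)$. For all $t,t'>0$,*
$$
\Pr[\sigma_{\min}(C)\le t]\le k^{3/2}t,\qquad \Pr[\sigma_{\min}(C)\le t,\ |w_1|\le t']\le(k^{3/2}t)(k^{1/2}t').
$$

*Proof.* The first claim is Gaussian concentration for the norm, whose mean is at most $k$.

For the second, suppose that $\|C\psi\|\le t$ for a unit vector $\psi$. Some coordinate satisfies $|\psi_i|\ge k^{-1/2}$, so column $i$ is within $t\sqrt k$ of the span of the other columns. That distance is distributed as the absolute value of a standard Gaussian. A union bound over $i$ gives $k^{3/2}t$.

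By rotational invariance, $w$ is, up to sign, uniform on the sphere and independent of the singular values. The first coordinate of a uniform unit vector has density at most $\sqrt{k/(2\pi)}$. Hence $\Pr[|w_1|\le t']\le k^{1/2}t'$, and the joint bound follows. ∎
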